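# Identification of Hidden Linear Dynamics from a Single Non-Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vector autoregressions with independent non-Gaussian noise and an unknown number of hidden variables, which may far exceed the number of observed ones. We first prove that in any finite sum of filtered independent i.i.d. sequences with finite variance, the filters of the non-Gaussian sequences are identifiable up to scale and delay. This holds for arbitrary square-summable filters and even for one sensor. The proof extends the identifiability of overcomplete independent component analysis to infinitely many sources, using the solution of the Kadison–Singer problem. We then determine exactly which causal effects among the observed variables are compatible with the data, for every parameter value. For networks with self-loops and generic weights, we show that the entire ancestral network of a single observed variable is the unique sparsest explanation of its law. Finally, we recover this network by linear algebra from cumulants of one order, which need not grow with the number of hidden variables.

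## 1 Introduction

Learning causal relations from time series is a basic task in economics [Granger, 1969] and machine learning [Hyvärinen et al., 2010]. Usually only a small part of the system is recorded. The remaining variables have their own dynamics, confound the recorded ones, and may receive feedback from them. Regressing the recorded variables on their past then mixes direct effects with effects carried by the hidden part.

Non-Gaussian noise is known to help. Geiger et al. [2015] identify the direct effects among the observed variables of a vector autoregression (VAR) under a genericity condition, provided there are *at most as many hidden as observed variables*. Other approaches restrict the hidden structure or require as many sensors as states (see Section 4). To our knowledge, it has remained open what non-Gaussianity identifies when the hidden part is arbitrary.

In this paper, we answer this question for the effects among observed variables, and give conditions under which the hidden network can be recovered as well. Our contributions are the following.

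- We prove that independent component analysis (ICA) with countably many sources is identifiable when the sources are uniformly visible (Theorem 2), and that this condition cannot be omitted (Theorem 6). It follows that convolutive mixtures are identifiable for all numbers of sources and sensors, with no condition on the spectrum and no moments beyond the second (Corollary 1).
- We give the exact identified set of the effects among observed variables, with no genericity assumption and no bound on the number of hidden variables (Theorem 3).
- Under explicit rank conditions, we list all smallest models that generate the observed law (Theorem 4). For generic networks with self-loops, the true model is the unique sparsest among models of all sizes (Theorem 1).
- We give an algorithm that recovers the number of hidden variables and the whole transition matrix from cumulants of a single order (Theorem 5).

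## 2 Preliminaries

### 2.1 Notation

We write $e_j$ for standard basis vectors and $\operatorname{cum}$ for joint cumulants. The cumulant of several vectors is the tensor of the cumulants of their coordinates. Constants count as Gaussian variables.

A *filter* is a nonzero sequence $h\in\ell^2(\mathbb Z;\mathbb R^p)$. We write $h[s]$ for its entries and identify it with the series $h(z)=\sum_s h[s]z^s$. Two filters are *equivalent* if $g=cz^mh$ for some real $c\neq0$ and integer $m$.

The graph of a matrix $A$ has an edge $j\to i$ when $A_{ij}\ne0$. Self-loops count as edges.

### 2.2 Identifiability from partial observations

We consider $n$ variables, of which the first $p\ge1$ are observed:

$$W_t=AW_{t-1}+\epsilon_t,\qquad X_t=CW_t,\qquad C=[\,I_p\;\;0\,].\tag{1}$$

**Assumption 1 (Stability).** The spectral radius of $A$ is less than one, and $W$ is the stationary solution of (1).

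**Assumption 2 (Independent noise).** The variables $\epsilon_{j,t}$ are jointly independent, centered, of finite variance, and identically distributed over $t$. They are non-Gaussian for $j\le p$.

A *model* is a system (1) satisfying these assumptions. Hidden noises may be Gaussian or zero, so autoregressions of higher order are included. Nodes with no directed path to an observed node do not affect $X$, and we always delete them. We write $\operatorname{dist}(j)$ for the length of a shortest path from $j$ to an observed node.

Some results impose a further assumption on the true model. It is not imposed on competing models unless we say so.

**Assumption 3.** The hidden noises are also non-Gaussian.

The *response* of node $j$ is

$$h_j(z)=C(I-zA)^{-1}e_j=\sum_{s\ge0}CA^se_j\,z^s .$$

If $h_j\neq0$, its *delay* $d_j$ is the least $s$ with $CA^se_j\ne0$. For an observed node $i$, the response lists the total effects of $X_{i,t}$ on the observed variables at all lags. Its linear coefficient is the $i$-th column of $B=CAC^\top$, the matrix of direct effects among observed variables.

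**Definition 1 (Identifiability).** Two models are *indistinguishable* if their observed processes have the same law. A quantity is *identifiable* at a model if it has the same value at every indistinguishable model, whatever its number of hidden nodes.

Two transition matrices are *isomorphic* if they differ by relabeling and rescaling the hidden variables. This ambiguity is unavoidable.

## 3 Main result

With Gaussian noise and $p=1$, the law of $X$ is described by $2n$ numbers, so it cannot determine a large dense network. With non-Gaussian noise, one observed variable suffices.

**Theorem 1.** *Let $\mathcal G$ be a directed graph on $n$ nodes in which every node has a self-loop and a path to an observed node. For almost every stable $A$ with graph $\mathcal G$, and all noises satisfying Assumptions 2 and 3, the following hold.*

1. *Every indistinguishable model has at least $n$ nodes.*
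2. *Up to isomorphism, the indistinguishable models with $n$ nodes have exactly $\prod_{j>p}\operatorname{dist}(j)$ transition matrices. They all have the same $B$.*
3. *Every indistinguishable model, of any size, either has a transition matrix isomorphic to $A$ or has strictly more edges than $\mathcal G$.*

The graph may contain arbitrary feedback cycles. Proofs are in Appendix A, except for that of Theorem 6.

Section 3.1 shows that responses are identifiable up to equivalence. Sections 3.2 and 3.3 determine the resulting ambiguity among all models and among the smallest ones. Section 3.4 gives the algorithm, and Section 3.5 shows a limit of the underlying ICA result.

### 3.1 The case of arbitrary filters

Let $I$ and $K$ be countable sets. A *linear representation* of $(X_i)_{i\in I}$ is an expression

$$X_i=G_i+\sum_{k\in K}a_{ik}\epsilon_k,\qquad \sup_i\sum_k a_{ik}^2<\infty.\tag{2}$$

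The sources $\epsilon_k$ are independent and centered, with uniformly bounded variances. The family $G$ is jointly Gaussian, with arbitrary mean and covariance, and independent of the sources. We call $a_k=(a_{ik})_{i\in I}$ the *column* of source $k$. The representation is *visible* if

$$\inf_k\,\sup_i|a_{ik}|>0 .$$

**Theorem 2.** *Suppose two visible linear representations generate the same law. Then every column of a non-Gaussian source in one is proportional to a column of a non-Gaussian source in the other.*

The classical proof for finitely many sources removes unwanted columns from the log characteristic function one at a time, by finite differences. That process does not terminate for infinitely many sources. We partition the unwanted columns into finitely many groups, each of which is removed by a single difference. The partition comes from the theorem of Marcus, Spielman and Srivastava [2015].

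**Corollary 1.** *Let $h_1,\dots,h_n$ be arbitrary filters, and let*

$$X_t=G_t+\sum_{j=1}^n\sum_{s\in\mathbb Z}h_j[t-s]\,\epsilon_{j,s},$$

*where the sequences $\epsilon_j$ are independent, each is i.i.d. and centered with finite variance, and $G$ is an independent Gaussian process. Then the law of $X$ determines the set of equivalence classes of those $h_j$ whose source is non-Gaussian. The number $n$ need not be known.*

This conclusion about the filters is the strongest possible. Scale and delay can be absorbed into a source, and sources with equivalent filters can be merged.

**Remark 1.** Suppose a non-Gaussian noise in (1) has a response of infinite support. The reversal of that response is not equivalent to a filter supported on $s\geq0$. By Corollary 1, no model generates the time reversal of $X$. The direction of time is therefore identifiable under any number of hidden variables.

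### 3.2 The case of unrestricted hidden dimension

For an observed node $i$, collect the normalized responses that first appear at $i$ alone:

$$\mathcal H_i=\bigl\{c^{-1}z^{-d_j}h_j:\ \epsilon_j\text{ is non-Gaussian},\ h_j\ne0,\ CA^{d_j}e_j=c\,e_i\bigr\}.$$

This finite set contains $h_i$.

**Theorem 3.** *Fix any model. A tuple $(g_1,\dots,g_p)$ is the tuple of responses of the observed nodes in some indistinguishable model if and only if $g_i\in\mathcal H_i$ for every $i$. In particular, $B$ is identifiable if and only if, for each $i$, all members of $\mathcal H_i$ have the same linear coefficient.*

The alternative models in the proof have some noiseless hidden nodes. This can be avoided whenever every noise is a sum of two independent non-Gaussian variables, as with centered uniform, Laplace or gamma noise. The alternatives can then be chosen to satisfy Assumption 3.

**Corollary 2.** *Fix a graph and the set of nodes with non-Gaussian noise. For almost all stable weights, $B$ fails to be identifiable if and only if some hidden node $j$ with non-Gaussian noise has both of the following properties:*

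- *exactly one observed node is at distance $\operatorname{dist}(j)$ from $j$;*
- *some walk of length $\operatorname{dist}(j)+1$ leads from $j$ to an observed node through hidden nodes only.*

For example, with $p\geq2$ and a generic dense $A$, the matrix $B$ is identifiable for any number of hidden variables.

### 3.3 The case of minimal hidden dimension

When $p=1$, every nonzero response of a non-Gaussian noise contributes to $\mathcal H_1$. We now show that asking for the fewest nodes removes this ambiguity under the following conditions.

**Definition 2.** The matrix $A$ is *regular* if $h_1,\dots,h_n$ are linearly independent over $\mathbb R$, the matrix $A$ is invertible, and $CA^{-1}$ has no zero column.

The first condition is the usual observability of $(A,C)$. Call $m\in\mathbb Z^n$ *admissible* if $m_j=0$ for $j\le p$, if $0\le m_j<d_j$ for $j>p$, and if

$$T_m=[\,A^{m_1}e_1\ \cdots\ A^{m_n}e_n\,]$$

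is invertible.

**Theorem 4.** *Suppose $A$ is regular and Assumption 3 holds. Then every indistinguishable model has at least $n$ nodes. Up to isomorphism, the transition matrices of those with $n$ nodes are exactly*

$$A_m=T_m^{-1}AT_m,\qquad m\text{ admissible}.$$

*These matrices are pairwise non-isomorphic, and all give the observed nodes the responses $h_1,\dots,h_p$. Only $A_0=A$ is regular.*

Consequently, among regular models satisfying Assumption 3, the law of $X$ determines $n$ and determines $A$ up to isomorphism.

### 3.4 Recovering the network from cumulants

**Theorem 5.** *Suppose $A$ is regular and $n\le N$. Let $r\ge5$, and suppose every noise has a finite $r$-th absolute moment and a nonzero $r$-th cumulant. Given the exact cumulants of order $r$ of $X$, Algorithm 1 returns $n$ and a matrix isomorphic to $A$, with probability one. For fixed $r$, it uses polynomially many linear solves and eigendecompositions, of size polynomial in $N$.*

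**Algorithm 1.** Input: $N$, $r$, and the cumulants of order $r$ of $X$.

1. Find the monic polynomial $\mu(x)=\sum_{s=0}^{\ell}\mu_sx^s$ of least degree such that
$$\sum_s\mu_s\operatorname{cum}(X_{t+s},X_{t_2},\dots,X_{t_r})=0$$
for all $0\le t<N$ and $-3N\le t_2,\dots,t_r\le0$.
2. Set $\chi(z)=z^\ell\mu(1/z)$ and $Y_t=\sum_s\chi[s]X_{t-s}$. Set $M(t_1,\dots,t_r)=\operatorname{cum}(Y_{t_1},\dots,Y_{t_r})$ for $0\le t_1,\dots,t_r<\ell$.
3. For $d=0,\dots,\ell-1$, use Jennrich's algorithm to decompose
$$M(d,\ell-1,\cdot,\dots,\cdot)=\sum_{j}\kappa_j\,q_j[d]\otimes q_j[\ell-1]\otimes q_j^{\otimes(r-2)},\tag{3}$$
where each $q_j$ is a filter supported on $\{0,\dots,\ell-1\}$. Before increasing $d$, subtract $\kappa_j\sum_s\bigotimes_{l=1}^r q_j[t_l-s]$ from $M$ for each term found.
4. Set $h_j=q_j/\chi$. Label and scale the terms found at $d=0$ so that $h_i(0)=e_i$.
5. Return the matrix solving $(h_j-h_j(0))/z=\sum_iA_{ij}h_i$.

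Step 2 makes all responses finite. In Step 3, the two extreme lags select the longest remaining responses and fix their alignment.

### 3.5 Non-identifiability

For finitely many nonzero columns, visibility is automatic. For infinitely many it is a real restriction.

**Theorem 6.** *Without visibility, Theorem 2 is false even for $|I|=2$.*

*Proof.* Convolve the density proportional to $(\sin(x/4)/x)^4$ with the uniform density on $[-1,1]$. The result $\rho$ is even and lies between two positive multiples of $(1+x^2)^{-2}$. Its characteristic function $\phi$ vanishes outside $[-1,1]$.

We first show that there is $\eta>0$ with the following property. If $f$ is an even real polynomial with $f(0)=0$ and $|f|\le\eta$ on the complex disc $|z|\le3$, then $\phi e^f$ is the characteristic function of an even density at most $2\rho$.

Take a smooth even cutoff $\zeta$ equal to one on $[-1,1]$ and supported in $[-2,2]$. By Cauchy's estimates, $\zeta(e^f-1)$ has $C^4$ norm $O(\eta)$. Its inverse Fourier transform $\omega$ is therefore real and even, with $|\omega(x)|\le O(\eta)(1+x^2)^{-2}$. Hence $|\rho*\omega|\le\rho$ for small $\eta$. The function $\rho+\rho*\omega$ is the required density.

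For $i\ge1$, let $P_i$ consist of the Taylor terms of $\cos x-1$ with degrees in $[2^i,2^{i+1})$. For $1\le k\le n_i$, put

$$n_i=2^{i+1},\quad \delta_i=100\cdot2^{-i},\quad w_{ik}=(-1)^{k-1}\binom{n_i}{k},\quad f_{ik}(z)=\eta\,w_{ik}P_i(z/\delta_i).$$

For $|z|\le3$, the bound $s!\ge(s/e)^s$ gives $|P_i(z/\delta_i)|\le\sum_{s\ge2^i}10^{-s}$. Since $|w_{ik}|\le4^{2^i}$, we have $|f_{ik}|\le\eta$ on that disc.

Use the columns $\delta_i(1,k/n_i)^\top$. They satisfy (2), because $\sum_in_i\delta_i^2<\infty$. In the first representation, give them sources with characteristic functions $\phi e^{f_{ik}}$. In the second, give them sources with characteristic function $\phi$, and add the column $(1,0)^\top$ with the symmetric Poisson source whose characteristic function is $e^{\eta(\cos x-1)}$. All sources are centered, with uniformly bounded variances.

The $n_i$-th difference of $P_i$ vanishes, so

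$$\sum_{k=1}^{n_i}w_{ik}P_i(x+ky/n_i)=P_i(x).$$

Summing over $i$ shows that the two representations have the same characteristic function at every $(x,y)$. No column of the first is proportional to $(1,0)^\top$. ∎

## 4 Related Work

Two lines of research are relevant. The first concerns causal models with hidden variables. The closest work is Geiger et al. [2015]. They filter the observations into a finite mixture of noises and apply overcomplete ICA, and Step 2 of our algorithm uses the same filtering idea. Within the class of models with $n\le2p$ that satisfy their genericity condition, they identify $B$. They also identify, up to scale, the columns of the hidden-to-observed block that have at least two nonzero entries. Theorem 3 allows all true and competing models. Theorem 4 removes the dimension bound under different rank conditions and recovers all blocks of $A$.

Without non-Gaussianity, Jalali and Sanghavi [2012] use a sparse observed network and widely connected hidden variables. Salehkaleybar et al. [2018] recover the lengths of hidden paths under structural conditions, and reconstruct hidden networks that are directed trees. Zhang and Hyvärinen [2011] identify non-Gaussian state-space models with at least as many sensors as states.

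In static models, exchanging a hidden noise with an observed one is a known source of non-identifiability [Hoyer et al., 2008; Salehkaleybar et al., 2020]. The construction in Theorem 3 is a dynamic version of this exchange. Adams et al. [2021] characterize identification of static acyclic models through sparsity.

The second line concerns uniqueness of linear representations. The case of finitely many sources and the finite-difference method are classical [Kagan et al., 1973; Eriksson and Koivunen, 2004]. For a scalar process with one source sequence, uniqueness was proved using higher moments by Lii and Rosenblatt [1982] and Findley [1986]. Cheng [1992] needs only second moments, under an invertibility condition on the spectrum. Multivariate results treat square systems under additional conditions on the noise [Chan and Ho, 2004; Gouriéroux et al., 2020]. Corollary 1 requires neither a square system nor these conditions. Remark 1 extends the study of the direction of time in Bauer et al. [2016] to partial observation.

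Isolating a finite filter by cumulants at its extreme lags goes back to Giannakis [1987]. Fernandes et al. [2010] study cumulant methods for several finite filters and one output. Algorithm 1 builds on these ideas, and uses regularity to determine the delays and hence the network.

## 5 Worked Example

Consider the chain $3\to2\to1$, with only node 1 observed, non-Gaussian noises, and $abc\neq0$. Let

$$A=\begin{pmatrix}a&1&0\\0&b&1\\0&0&c\end{pmatrix},\qquad A'=\begin{pmatrix}a&1&1\\0&b&b\\0&0&c\end{pmatrix}.$$

The matrix $A$ is regular, with responses

$$h_1=\frac1{1-az},\qquad h_2=\frac{z\,h_1}{1-bz},\qquad h_3=\frac{z\,h_2}{1-cz}.$$

By Theorem 3, the direct effects of $X_{t-1}$ on $X_t$ compatible with the law of $X$ are exactly $a$, $a+b$ and $a+b+c$. By Theorem 4, the smallest models are $A$ and $A'=A_{(0,0,1)}$, and both have direct effect $a$. The matrix $A'$ has an additional edge, so sparsity selects $A$.

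## 6 Conclusion

We showed that the law of a linear process determines all its non-Gaussian responses up to scale and delay, however few sensors are available. For VARs with hidden variables, this gives the exact identified set of effects among observed variables. It also gives recovery of the whole network under regularity, which holds generically when every node has a self-loop.

Some condition is needed for network recovery: a hidden node whose only incident edge points to an observed node can be merged into that node's noise. We do not characterize all graphs without self-loops for which the true model is the unique sparsest one. Our results concern population laws, and the sample complexity of Algorithm 1 remains to be studied.

## References

- J. Adams, N. R. Hansen, K. Zhang. Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. *NeurIPS*, 2021.
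- S. Bauer, B. Schölkopf, J. Peters. The arrow of time in multivariate time series. *ICML*, 2016.
- P. Casazza, O. Christensen, A. Lindner, R. Vershynin. Frames and the Feichtinger conjecture. *Proc. Amer. Math. Soc.*, 2005.
- K.-S. Chan, L.-H. Ho. On the unique representation of non-Gaussian multivariate linear processes. Technical report, University of Iowa, 2004.
- Q. Cheng. On the unique representation of non-Gaussian linear processes. *Ann. Statist.*, 1992.
- J. Eriksson, V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 2004.
- C. Fernandes, P. Comon, G. Favier. Blind identification of MISO-FIR channels. *Signal Processing*, 2010.
- D. Findley. The uniqueness of moving average representations with independent and identically distributed random variables for non-Gaussian stationary time series. *Biometrika*, 1986.
- P. Geiger, K. Zhang, M. Gong, D. Janzing, B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015.
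- G. Giannakis. Cumulants: a powerful tool in signal processing. *Proc. IEEE*, 1987.
- C. Gouriéroux, A. Monfort, J.-P. Renne. Identification and estimation in non-fundamental structural VARMA models. *Rev. Econ. Stud.*, 2020.
- C. Granger. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica*, 1969.
- P. Hoyer, S. Shimizu, A. Kerminen, M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.*, 2008.
- A. Hyvärinen, K. Zhang, S. Shimizu, P. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *JMLR*, 2010.
- A. Jalali, S. Sanghavi. Learning the dependence graph of time series with latent factors. *ICML*, 2012.
- A. Kagan, Yu. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.
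- K.-S. Lii, M. Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Ann. Statist.*, 1982.
- C.-T. Lin. Structural controllability. *IEEE Trans. Automat. Control*, 1974.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.
- S. Salehkaleybar, J. Etesami, N. Kiyavash, K. Zhang. Learning vector autoregressive models with latent processes. *AAAI*, 2018.
- S. Salehkaleybar, A. Ghassami, N. Kiyavash, K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR*, 2020.
- K. Zhang, A. Hyvärinen. A general linear non-Gaussian state-space model: identifiability, identification, and applications. *ACML*, 2011.

## Appendix A. Proofs

We use the following published results.

**(F1) Feichtinger's conjecture** [Marcus et al., 2015, with Casazza et al., 2005]. Let $(f_k)$ be a countable family in a Hilbert space, with $\sum_k|\langle v,f_k\rangle|^2=\|v\|^2$ for all $v$ and $\inf_k\|f_k\|>0$. Then it can be partitioned into finitely many Riesz sequences. A Riesz sequence is a family for which $\|\sum c_kf_k\|^2$ lies between two positive multiples of $\sum|c_k|^2$. Every vector in its closed span has a unique $\ell^2$ expansion.

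**(F2) The theorems of Marcinkiewicz and Cramér** [see Kagan et al., 1973]. A characteristic function equal to the exponential of a polynomial near zero is Gaussian. If a finite sum of independent variables is Gaussian, then so is each summand.

**(F3) Jennrich's algorithm** [Leurgans et al., 1993]. Given $\sum_j\gamma_jq_j^{\otimes3}$ with linearly independent $q_j$ and nonzero $\gamma_j$, two random contractions and an eigendecomposition recover the lines $\mathbb Rq_j$ with probability one.

### Proof of Theorem 2

Let $K=K_1\sqcup K_2$ index the sources of the two representations. After a common rescaling of the sources, their variances satisfy $\sigma_k^2\le1$.

**Step 1: a functional equation.** The characteristic function of $\epsilon_k$ satisfies $|\phi_k(x)-1|\le x^2/2$. Using the principal logarithm, define

$$\psi_k(x)=\log\phi_k(x)+\sigma_k^2x^2/2,\qquad |x|\le1 .$$

This function is continuous, satisfies $|\psi_k(x)|\le2x^2$, and vanishes identically if $\epsilon_k$ is Gaussian. On the open unit ball of $\ell^2(K)$, put

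$$F(v)=\sum_{k\in K_1}\psi_k(v_k)-\sum_{k\in K_2}\psi_k(v_k).$$

The series converge absolutely. Their tails are uniformly small along any norm-convergent sequence, so $F$ is continuous.

For finitely supported $u\in\mathbb R^I$, let $v(u)_k=\sum_iu_ia_{ik}$ and $L=\sum_iu_iX_i$. If $\|v(u)\|<1$, then for both $b=1$ and $b=2$,

$$\mathbb Ee^{\mathrm iL}=\exp\Bigl(\mathrm i\,\mathbb EL-\tfrac12\operatorname{Var}L+\sum_{k\in K_b}\psi_k(v(u)_k)\Bigr).$$

Thus $F(v(u))\in2\pi\mathrm i\mathbb Z$. Continuity along the segment from $0$ to $u$ gives $F(v(u))=0$. Let $V\subseteq\ell^2(K)$ be the closure of the space of all $v(u)$. By continuity again,

$$F(v)=0\qquad\text{for all }v\in V\text{ with }\|v\|<1.\tag{4}$$

**Step 2: a finite partition.** Let $f_k$ be the orthogonal projection of the $k$-th unit vector onto $V$. Then $\langle v,f_k\rangle=v_k$ for $v\in V$, so $\sum_k\langle v,f_k\rangle^2=\|v\|^2$.

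Each row $(a_{ik})_{k\in K}$ lies in $V$, and by (2) the rows have norm at most some $R<\infty$. Hence $\|f_k\|\ge\sup_i|a_{ik}|/R$, which is bounded away from zero by visibility. So (F1) applies. Note also that $f_k=cf_l$ if and only if $a_k=ca_l$.

Fix a non-Gaussian source $o\in K_1$. Let $J$ be the set of $k\in K$ with $a_k=c_ka_o$ for some $c_k$. The inequality $\sum_{k\in J}\langle f_o,f_k\rangle^2\le\|f_o\|^2$ gives $\sum_{k\in J}\|f_k\|^2\le1$. Thus $J$ is finite.

By (F1), partition $K\setminus J$ into finitely many index sets of Riesz sequences. Suppose $f_o$ lies in the closed span of a part $\Lambda$. Choose $k\in\Lambda$ with a nonzero coefficient in the expansion of $f_o$. By uniqueness, $f_o$ is outside the closed span of $\Lambda\setminus\{k\}$. It is also outside $\mathbb Rf_k$, since $k\notin J$. Split each such part into these two pieces.

We obtain parts $\Lambda_1,\dots,\Lambda_m$, none of whose closed spans contains $f_o$. Orthogonal projection gives $v^1,\dots,v^m\in V$ with

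$$v^l_o=1,\qquad v^l_k=0\quad\text{for }k\in\Lambda_l .$$

**Step 3: finite differences.** Put $v^0=f_o/\|f_o\|^2$, so that $v^0_o=1$. For all small $x$ and $y$, (4) gives

$$\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}F\Bigl(xv^0+y\sum_{l\in S}v^l\Bigr)=0.$$

For $k\in\Lambda_l$, the terms involving $\psi_k$ cancel in pairs $S$, $S\cup\{l\}$. For $k\in J$, we have $v_k=c_kv_o$ on $V$. Therefore

$$\sum_{s=0}^m(-1)^s\binom ms\Psi(x+sy)=0,\qquad \Psi(x)=\sum_{k\in J\cap K_1}\psi_k(c_kx)-\sum_{k\in J\cap K_2}\psi_k(c_kx).$$

Mollify this identity, divide by $y^m$, and let $y\to0$. On a fixed neighborhood of zero, the mollifications of $\Psi$ are polynomials of degree less than $m$. Hence so is $\Psi$.

If $J\cap K_2$ contained no non-Gaussian source, the second sum in $\Psi$ would vanish. By (F2), $\sum_{k\in J\cap K_1}c_k\epsilon_k$ would be Gaussian, and so would $\epsilon_o$. This is a contradiction. Exchanging the two representations completes the proof. ∎

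### Proof of Corollary 1

Index rows by sensor and time, and sources by $(j,s)$. The column of $(j,s)$ is $z^sh_j$. Every row has squared norm at most $\sum_j\|h_j\|^2$. The columns are shifts of finitely many nonzero sequences, so the representation is visible. Apply Theorem 2. ∎

### Proof of Theorem 3

Let $g_i$ be the response of observed node $i$ in an indistinguishable model. Its noise is non-Gaussian, so Corollary 1 makes $g_i$ equivalent to some $h_j$ with non-Gaussian noise. The condition $g_i(0)=e_i$ then forces $g_i\in\mathcal H_i$.

Conversely, let $g_i=c_i^{-1}z^{-d_{j(i)}}h_{j(i)}\in\mathcal H_i$. The nodes $j(i)$ are distinct, since their responses first appear at different observed nodes. Let $R$ have columns $c_i^{-1}A^{d_{j(i)}}e_{j(i)}$, so that $CR=I_p$. Define

$$P=\begin{bmatrix}C\\A(I-RC)\end{bmatrix},\qquad Q=[\,AR\;\;I_n\,],\qquad A'=PQ.$$

Since $QP=A$, the matrix $A'$ of size $p+n$ is stable. Its observation matrix $C'=[\,I_p\;\;0\,]$ satisfies $C'P=C$. Hence, for $s\ge1$,

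$$C'(A')^s=CA^{s-1}Q=[\,CA^sR\;\;CA^{s-1}\,].$$

The new observed nodes therefore have responses $g_1,\dots,g_p$, and the new hidden nodes have responses $zh_1,\dots,zh_n$.

Give observed node $i$ a noise distributed as $c_i\epsilon_{j(i)}$. Give the hidden node with response $zh_j$ a noise distributed as $\epsilon_j$, unless $j$ is one of the $j(i)$, in which case give it zero noise. The contribution of each source to $X$ has only been shifted in time. These contributions are independent and stationary, so the law of $X$ is unchanged.

If $\epsilon_{j(i)}$ is a sum of two independent non-Gaussian variables, we may instead center them and assign one to each of its two nodes, with the same scalings. This proves the statement following the theorem. ∎

### Proof of Corollary 2

An entry of $A^s$ is the sum of the weights of the corresponding walks. It is a nonzero polynomial exactly when such a walk exists. Thus, for almost all weights, $d_j=\operatorname{dist}(j)$, and the support of $CA^{d_j}e_j$ is the set of observed nodes nearest to $j$.

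Suppose $j$ is hidden and $CA^{d_j}e_j=ce_i$. The linear coefficient of $c^{-1}z^{-d_j}h_j$ is

$$Be_i+c^{-1}CA(I-C^\top C)A^{d_j}e_j .$$

Up to the factor $c^{-1}$, the last vector sums the walks of length $d_j+1$ that reach an observed node through hidden nodes only. It is generically nonzero exactly when such a walk exists. Apply Theorem 3. ∎

### Proof of Theorem 4

Let $\Phi(w)=C(I-zA)^{-1}w$. By regularity, $\Phi$ is an isomorphism from $\mathbb R^n$ onto $\mathcal V=\operatorname{span}\{h_j\}$. The backward shift $Sg=(g-g(0))/z$ satisfies $S\Phi=\Phi A$. As $z\to\infty$,

$$h_j(z)=-z^{-1}CA^{-1}e_j+O(z^{-2}),\qquad CA^{-1}e_j\ne0.\tag{5}$$

Every element of $\mathcal V$ vanishes at infinity, so $z^sh_j\notin\mathcal V$ for $s\ge1$. Together with linear independence, this shows that the $h_j$ are pairwise inequivalent. By Corollary 1, every indistinguishable model has at least $n$ nodes.

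Suppose such a model has exactly $n$ nodes, with matrix $A'$. There is then a permutation $\pi$ such that

$$h'_{\pi(j)}=c_jz^{-m_j}h_j,\qquad c_j\neq0,\quad m_j\le d_j .$$

The span $\mathcal V'$ of its responses is invariant under $S$. It therefore contains $\Phi(A^se_j)$ for all $s\ge d_j$. Since $A$ is invertible, the Cayley–Hamilton theorem expresses $I$ as a linear combination of these powers $A^s$. Hence $\mathcal V\subseteq\mathcal V'$. Comparing dimensions gives $\mathcal V'=\mathcal V$, and so $m_j\ge0$.

For observed $j$, we have $d_j=0$ and thus $m_j=0$. Evaluation at zero gives $\pi(j)=j$ and $c_j=1$. Consequently $\pi$ maps hidden nodes to hidden nodes, whose responses vanish at zero. This gives $m_j<d_j$ for hidden $j$.

After relabeling and rescaling, $h'_j=\Phi(A^{m_j}e_j)$. These functions span $\mathcal V$, so $T_m$ is invertible. The matrix of $S$ in this basis is both $A'$ and $T_m^{-1}AT_m$.

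Conversely, let $m$ be admissible. Then $CT_m=C$, so $A_m$ has responses $z^{-m_j}h_j$. It is stable, and with the original noise laws it generates the same observed law.

Isomorphic matrices have the same responses up to order and scale. Since the $h_j$ are pairwise inequivalent, distinct $m$ give non-isomorphic matrices. Finally, if $m_j>0$, then $z^{-m_j}h_j=O(z^{-2})$, so $A_m$ is not regular by (5). ∎

### Proof of Theorem 5

Let $\mu$ be the minimal polynomial of $A$, of degree $\ell\le N$, and define $\chi$ and $Y$ from it as in the algorithm. Put $q_j=\chi h_j$, and let $\kappa_j$ be the $r$-th cumulant of $\epsilon_j$.

For $s\ge\ell$, we have $q_j[s]=CA^{s-\ell}\mu(A)e_j=0$. Also $\chi(0)=1$, and $\chi$ has degree $\ell$ because $A$ is invertible. By (5), $q_j$ is supported on $\{d_j,\dots,\ell-1\}$ and is nonzero at both endpoints. The $q_j$ are linearly independent, and

$$Y_t=\sum_j\sum_sq_j[s]\,\epsilon_{j,t-s}.$$

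**Step 1 finds $\mu$.** Let $U\subseteq\mathbb R^n$ be spanned by the vectors $\operatorname{cum}(W_0,X_{t_2},\dots,X_{t_r})$ with $-3N\le t_l\le0$, choosing one coordinate of each $X_{t_l}$. We claim that $U=\mathbb R^n$.

Define $U_0$ in the same way from $Y$, with $-(\ell-1)\le t_l\le0$. Decreasing all $t_l$ by one multiplies these vectors by $A$. Thus $U$ contains the $A$-invariant space $\sum_{s<\ell}A^sU_0$.

If this space were proper, some nonzero complex vector $w$ with $w^\top A=\lambda w^\top$ would annihilate $U_0$. Here $\lambda\ne0$. By multilinearity and independence,

$$\sum_j\kappa_jw_j\sum_{s\ge0}\lambda^s\bigotimes_{l=2}^rq_j[s+t_l]=0 .$$

Let $d=\min\{d_j:w_j\ne0\}$, and take $t_2=0$ and $t_3=d-(\ell-1)$. A nonzero term requires $s=\ell-1$ and $d_j=d$. Letting the other times vary gives

$$\sum_{j:\,d_j=d}\kappa_jw_j\,q_j[\ell-1]\otimes q_j[d]\otimes q_j^{\otimes(r-3)}=0.$$

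This contradicts the linear independence of the $q_j$, and proves the claim.

For $t\ge0$, replacing $W_0$ by $X_t$ in a generator of $U$ multiplies it by $CA^t$. A polynomial $\nu$ therefore satisfies the equations of Step 1 exactly when $CA^t\nu(A)=0$ for $0\le t<N$. By Cayley–Hamilton and observability, this means $\nu(A)=0$.

**Step 3 finds the $q_j$.** Initially,

$$M(t_1,\dots,t_r)=\sum_j\kappa_j\sum_{s\in\mathbb Z}\bigotimes_{l=1}^rq_j[t_l-s].$$

Suppose all terms with $d_j<d$ have been subtracted. At $t_1=d$ and $t_2=\ell-1$, a nonzero term requires $d-s\ge d_j\ge d$ and $s\ge0$. Hence $s=0$ and $d_j=d$. This gives (3), summed over the nodes of delay $d$.

Contract all but the last three modes with independent Gaussian vectors. Since $r\ge5$, the result almost surely has the form in (F3), which gives the lines $\mathbb Rq_j$. For any representatives of these lines, (3) is a linear system with a unique solution for the rescaled $\kappa_j$. The product $\kappa_jq_j^{\otimes r}$ does not depend on the representatives, so the subtraction is exact. Induction on $d$ recovers all $n$ filters.

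**Steps 4 and 5 find $A$.** The nodes of delay zero are precisely the observed nodes. Step 4 therefore gives all responses, up to the order and scale of the hidden ones. Step 5 computes the matrix of $S$ in this basis, which is isomorphic to $A$. For fixed $r$, all arrays have size polynomial in $N$. ∎

### Proof of Theorem 1

We repeatedly use that a rational function of the edge weights that is nonzero at one point is nonzero almost everywhere. That point may assign weight zero to some edges.

**Step 1: regularity.** For each hidden node, keep one edge to a node one step closer to the observed set, with weight one. Choose distinct nonzero diagonal entries $\lambda_j$, and set all other weights to zero. The resulting matrix is triangular after reordering.

The eigenvector for $\lambda_j$ is supported on the path from $j$ to its observed endpoint, and is nonzero at every node of that path. The same holds for $A^{-1}e_j$. Hence $CA^{-1}$ has no zero column, and no eigenvector lies in $\ker C$. The kernel of $\Phi$ is an $A$-invariant subspace of $\ker C$, so it is zero. (Generic observability also follows from Lin [1974].)

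Thus almost every $A$ is regular. As in Corollary 2, almost every $A$ also has $d_j=\operatorname{dist}(j)$.

**Step 2: models with $n$ nodes.** Fix $m$ with $m_j=0$ on observed nodes and $0\le m_j<\operatorname{dist}(j)$ on hidden nodes. At an invertible diagonal $A$, the matrix $T_m$ is invertible and $A_m=A$. So, almost everywhere, $m$ is admissible and $A_m$ has all self-loops. Theorem 4 gives claims 1 and 2.

Let $j\to i$ be an edge of $\mathcal G$ with $i\neq j$. At $A=\operatorname{diag}(\lambda)+e_ie_j^\top$, the matrix $T_m$ is invertible, and

$$AT_me_j=\lambda_jT_me_j+\lambda_i^{m_j-m_i}T_me_i .$$

Hence $(A_m)_{ij}\ne0$ almost everywhere, and the graph of $A_m$ contains $\mathcal G$. If $m_j>0$, then node $j$ has delay $\operatorname{dist}(j)-m_j$ in $A_m$. This requires a shorter path than any in $\mathcal G$, and thus an additional edge.

**Step 3: larger models.** Let $\mathcal G$ have $E$ edges and $q=n-p$ hidden nodes. Consider a graph with $q'>q$ hidden nodes and $E'\le E$ edges. Each hidden node has an edge leading closer to the observed set, so $q'\le E'$. There are thus finitely many such graphs. Fix one, and rescale its hidden variables so that one such edge per hidden node has weight one. This leaves $E'-q'$ free weights.

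Let $\mathcal R$ be the set of pairs $(A,A')$ such that $A$ is regular with graph $\mathcal G$, the matrix $A'$ is normalized as above, and every response of $A$ is equivalent to a response of $A'$. This set is semialgebraic, since responses are rational in the weights and all delays are less than $p+q'$.

Fix $A'$. There are finitely many ways to assign its responses to the nodes of $A$. Each assignment determines every $h_j$ up to a scalar, because (5) fixes the shift. The scalars of observed nodes are fixed by $h_i(0)=e_i$, and the responses determine $A$. So each fiber of $\mathcal R$ over $A'$ has dimension at most $q$, and

$$\dim\mathcal R\le E'-q'+q<E .$$

The projection of $\mathcal R$ onto $A$ therefore has measure zero. By Corollary 1, it contains every regular $A$ that is indistinguishable from a model on the fixed graph. Together with Step 2, this proves claim 3. None of the excluded null sets depends on the noise laws. ∎
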